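\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Anonymous Processors with Spare Names}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast $n$ anonymous processors of a synchronous Arbitrary PRAM can choose distinct names from $[1,N]$ when there are names to spare, that is, when $N\ge(1+\varepsilon)n$ for a constant $\varepsilon>0$.
For $N=\cO(n)$ and unbounded shared memory, the optimum running time of a Monte Carlo algorithm is $\Theta(\log\log\log n)$.
More generally, for known $n$ and $\Theta(C)$ memory cells, where $C\ge N$, the optimum is
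\[
\Theta\Bigl(\log\frac{\log n}{\log(2C/n)}+\log\log\frac{\log n}{\log(2N/n)}\Bigr),
\]
with the outer logarithms read as at least~$1$.
The algorithm has polynomially small probability of error and uses cells of $\cO(\log n)$ bits.
The lower bounds allow constant probability of error, cells of any size, and any private computation.
For unknown $n$ and unbounded memory, we obtain names of magnitude $\cO(n)$ in time $\cO(\log\log\log n)$ with high probability.
\end{abstract}

\section{Introduction}

A Parallel Random Access Machine (PRAM) consists of $n$ processors that work in lockstep and share an array of read-write memory cells.
In its Arbitrary variant, when several processors write to one cell in the same round, one of them succeeds and the algorithm has no say in which.
The processors are \emph{anonymous} when they run the same code from the same initial state, so that they differ only in their private random bits.

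Chlebus, De Marco and Talo~\cite{CDT} initiated the study of naming on such a machine.
They require the names to fill the interval $[1,n]$, and their fastest algorithms take time $\cO(\log n)$.
Many uses of names, such as giving each processor its own entry in an array, are served just as well by the interval $[1,2n]$.
This suggests the question that we answer here: \emph{how much time do anonymous processors save by having spare names?}

The task of choosing distinct names from $[1,N]$ is called \emph{$N$-naming}.
For $N=2n$ there is a standard approach.
Each processor competes for a random name, and the losers compete again for names that nobody has tried.
The fraction of losers is roughly squared by each attempt, which gives time $\cO(\log\log n)$.
There are then two natural guesses.
One is that this is optimal, as it is for test-and-set objects in linear space~\cite{AAGW}.
The other is that the time drops to $\cO(\log^* n)$, as it does for compaction and hashing on a PRAM with numbered processors~\cite{GMV,MV}.
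With unbounded shared memory, both guesses are wrong, and the answer is $\Theta(\log\log\log n)$.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Names $N$ & Memory cells & Optimum time\\
\hline\hline
$(1+\varepsilon)n$ & $\Theta(n)$ & $\Theta(\log\log n)$\\
\hline
from $(1+\varepsilon)n$ to $n2^{\sqrt{\lg n}}$ & from $n^{1+1/\lg\lg n}$ to unbounded & $\Theta(\log\log\log n)$\\
\hline
$n^{1+\varepsilon}$ & from $\Theta(N)$ to unbounded & $\Theta(1)$\\
\hline
\end{tabular}
\caption{\label{tab:summary}
Three cases of Corollary~\ref{cor:optimum}, for Monte Carlo algorithms on an Arbitrary PRAM with known~$n$ and a constant $\varepsilon>0$.}
\end{center}
\end{table}

\paragraph{The summary of the results.}

Let $\lg$ denote the binary logarithm, let $\lg^+x=\lg\max\{x,2\}$, and define
\[
\lambda(x)=\frac{\lg n}{\lg(2x/n)}\quad\text{for } x\ge n,
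\qquad\qquad
\tau(N,C)=\lg^+\lambda(C)+\lg^+\lg^+\lambda(N).
\]
Unbounded memory is represented by $C=\infty$ and $\lambda(\infty)=0$.
We show that if $n$ is known and $(1+\varepsilon)n\le N\le C$, then Monte Carlo $N$-naming on an Arbitrary PRAM with $\Theta(C)$ cells has optimum time $\Theta(\tau(N,C))$.
Table~\ref{tab:summary} lists some cases.
In particular, constant time is possible precisely when $N=n^{1+\Omega(1)}$.

The main contribution is the second term of $\tau$, as both an upper and a lower bound.
In the algorithm, a processor chooses a random path in a binary tree.
It then uses binary search over about $\lg\lg n$ levels to find a level at which it loses a write conflict, such that it wins at the next level.
The processors that stop deep in the tree are so few that the others can pack them into a short interval in constant time.

The lower bound shows that no method is asymptotically faster than this search.
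We follow processors that nobody else has noticed, and classify them by which of their $T$ memory accesses were masked by other processors.
There are $2^T$ such patterns, and they can account for only about $2^T$ of the $\Theta(\log\log n)$ scales of probability that an algorithm has to handle.
For $N=\cO(n)$ this gives $T>\lg\lg\lg n-3$.
The same bound holds for processors that start with distinct identifiers from $[1,n^3]$, and for loose renaming with any number of test-and-set objects.

Finally, we give a constant-time estimate of~$n$.
With unbounded memory, it yields $\cO(n)$ names in time $\cO(\log\log\log n)$ when $n$ is unknown.

\paragraph{Previous and related work.}

Naming in asynchronous shared memory was introduced by Lipton and Park~\cite{LP}, and was studied by E\u{g}ecio\u{g}lu and Singh~\cite{ES} and Kutten et al.~\cite{KOP}.
Panconesi et al.~\cite{PPTV} allowed $(1+\varepsilon)n$ names in a wait-free algorithm for single-writer registers.
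The synchronous problem was treated by Chlebus et al.~\cite{CDT,CDT2}.
Their algorithms and the lower bounds that they state concern $N=n$, and we do not rely on any of them.

The closest earlier result is due to Alistarh et al.~\cite{AAGW}.
They gave an algorithm for loose renaming with $\cO(\log\log n)$ test-and-set operations per process, and proved an $\Omega(\log\log n)$ lower bound under the assumption of linear space.
Their proof follows the processes that keep losing.
Our Theorem~\ref{thm:lower-memory} is a PRAM counterpart of that bound and rests on the same idea.
The idea is not sufficient for large memory, where a processor can win nearly all its conflicts.
Further trade-offs for asynchronous renaming were given by Berenbrink et al.~\cite{BBEFN}.

For PRAMs, doubly logarithmic allocation by repeated random placement was used by Gil and Matias~\cite{GM}.
Matias and Vishkin~\cite{MV} and Gil et al.~\cite{GMV} developed $\cO(\log^* n)$-time algorithms for approximate compaction, load balancing and hashing, and MacKenzie~\cite{Mac} proved an $\Omega(\log^* n)$ lower bound for load balancing.
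Those algorithms start with items in an array that numbered processors can inspect, and an anonymous machine has no such array.
We know of no earlier $o(\log\log n)$-time algorithm for $\cO(n)$-naming, and of no earlier lower bound beyond the order of $\log^* n$ for unbounded memory.

Several tools are borrowed.
Binary search over prefix lengths was used by Willard~\cite{Willard}, and in parallel by Bhatt et al.~\cite{Bhatt}.
Separating a few integers by a small modulus comes from Fredman et al.~\cite{FKS}, and its use for constant-time compaction is due to Ragde~\cite{Ragde}.
Erasing processes that nobody has seen is a common device in shared-memory lower bounds; see, for example, Anderson and Kim~\cite{AK}.

\section{Technical Preliminaries}

We use the Arbitrary PRAM of~\cite{CDT}.
In a round, a processor computes privately and then reads one cell, writes to one cell, or pauses.
A read returns the contents that the cell had at the end of the previous round.
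All cells initially store~$0$.
Write conflicts are resolved by an adversary that may know all the random bits generated so far.
A machine with $C$ cells has the addresses $1,\ldots,C$, and a machine with unbounded memory has all positive integers as addresses.

An execution \emph{succeeds within $T$ rounds} if after round~$T$ the processors hold distinct names from $[1,N]$.
We always take $T\ge1$.
We write $L=\lceil\lg n\rceil$ and assume that $n$ is sufficiently large.
An event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$.
We use the Chernoff bound in the following form: a random variable dominated by a binomial one with mean at most $s/2$ is at least $s$ with probability at most $e^{-s/6}$.

\paragraph{Claiming cells.}

Let $n^{-a}$ be the permitted probability of error, for a constant $a>0$.
In our algorithms, each processor first draws a \emph{label} from $[1,\lceil n^{a+3}\rceil]$.
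The labels are distinct with probability at least $1-n^{-a-1}$, and the analysis is conditioned on this event.
A processor \emph{claims} a cell by writing its label there and reading the cell in the next round.
It \emph{wins} if it reads its own label, and otherwise it \emph{loses}.
Of the processors that claim a cell simultaneously, exactly one wins.

\paragraph{Balls into bins.}

Each name has a memory cell associated with it.
In a \emph{throw} into a segment of names, every unnamed processor selects a uniformly random name in the segment and claims its cell.
The winners take the selected names.
A segment is \emph{fresh} if it has not been used before.
For a power of two~$\nu$, a \emph{cascade of length $i\le\lg\nu$} consists of throws into fresh segments of sizes $\nu/2,\nu/4,\ldots,\nu/2^i$.
It uses fewer than $\nu$ names and takes $2i$ rounds.
The following estimate is standard.

\begin{lemma}
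\label{lem:cascade}
Let $D\ge2$ and $\nu\le n^2$.
If at most $\nu/(8D)$ processors are unnamed, then with overwhelming probability a cascade of length $i$ leaves at most $\max\{\nu D^{-2^i},L^2\}$ of them unnamed.
\end{lemma}

\begin{proof}
Let at most $k$ processors throw into a fresh segment of size~$s$, and reveal their selections one at a time.
Each repeats an earlier selection with conditional probability at most $k/s$, and the number of losers equals the number of repetitions.
So at most $\max\{2k^2/s,L^2\}$ processors lose, with overwhelming probability.
The numbers $k_j=\nu2^{-j-3}D^{-2^j}$ satisfy $k_0=\nu/(8D)$ and $2k_j^2/(\nu2^{-j-1})=k_{j+1}$.
The number of unnamed processors never grows, so by induction it is at most $\max\{k_j,L^2\}$ after $j$ throws.
\end{proof}

\section{Lower Bounds on Running Time}

Fix an algorithm for $n$ processors and $N\ge n$ names, and a number of rounds~$T$.
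We treat a pause as a read of cell~$1$.
We also complete the code so that, whatever a processor reads, it accesses an existing cell in each round and holds a name in $[1,N]$ after round~$T$.
This does not decrease the probability of success, and it allows us to run the same code on any number of processors.

\paragraph{Hidden processors.}

The \emph{seed} of a processor consists of its random bits and an independent \emph{priority} that is uniform in $[0,1]$.
Let $\mu$ be the distribution of a seed.
The adversary resolves every write conflict in favor of the highest priority.
Ties have probability zero and are ignored.
A finite set of seeds $X$ then determines an execution~$\cE(X)$.
We identify processors with their seeds, and write $X+y$ and $X-x$ for adding and removing a seed.

Order the accesses to a cell by rounds.
Within a round, put writes before reads, and order each kind by decreasing priority.
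The \emph{owner of a write} is the processor whose write to that cell succeeds in that round.
The \emph{owner of a read} is the processor that makes the first access to that cell in the execution.
An access is \emph{open} if it is owned by the processor that makes it, and otherwise it is \emph{covered}.
We will use three consequences of these definitions:
\begin{itemize}
\item The first access to a cell and all successful writes are open, and they determine the contents of the cell and the owners of all accesses to it.
\item At most two accesses to a cell are open in one round.
\item A covered access stays covered when accesses by additional processors are inserted.
\end{itemize}
We strengthen the algorithm by letting the \emph{result} of an access report whether it is open, in addition to any value read.

A processor is \emph{hidden for $t$ rounds} if no cell to which it makes an open access in rounds $1,\ldots,t$ is accessed by another processor in these rounds.
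Those cells are then its \emph{private cells}.
Its \emph{pattern} is the string $\pi\in\{0,1\}^t$ that has $1$ in position~$s$ exactly when its access in round~$s$ is covered.
Such a processor is also hidden for any smaller number of rounds, with the corresponding prefix of $\pi$ as its pattern.
The \emph{record} of some rounds lists the accesses made in them, with their results and owners.

\begin{lemma}
\label{lem:hidden}
The following hold for the records of the first $t$ rounds.
\begin{enumerate}
\item[(a)] If $x$ is hidden for $t$ rounds in $\cE(X)$, then the record of $\cE(X-x)$ is that of $\cE(X)$ with the accesses of $x$ deleted.
\item[(b)] Let $y$ and $z$ be hidden for $t$ rounds in $\cE(X+y)$ and $\cE(X+z)$, respectively, with disjoint sets of private cells.
Then the record of $\cE(X+y+z)$ is the union of these two records, and both $y$ and $z$ are hidden in it.
\end{enumerate}
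\end{lemma}

\begin{proof}
The seeds determine the execution, so it suffices to check that the proposed records agree with the code and with the rules of the memory.

In (a), no access to a private cell of $x$ remains.
At any other cell, only covered accesses are deleted, so the first access and the successful writes stay.
All remaining results and owners are therefore unchanged, and every processor still follows its code.

In (b), both records extend that of $\cE(X)$, by~(a).
At a cell accessed by a member of~$X$, all accesses of $y$ and $z$ are owned by members of~$X$.
So the first access and the successful writes at this cell are the same in the union as in $\cE(X)$.
Any other cell accessed by $y$ or $z$ is private to exactly one of them, and the other does not access it.
Again no result or owner changes.
\end{proof}

A processor whose record of $t$ rounds is preserved also makes the same access in round $t+1$ if $t<T$, and takes the same name if $t=T$.

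\paragraph{Adding a processor.}

We next describe what would happen to one more processor added to~$X$.
For $\pi\in\{0,1\}^t$ with $t\le T$, let $G_\pi(X)$ be the set of seeds $y$ that are hidden for $t$ rounds in $\cE(X+y)$ with pattern~$\pi$.
Put $g_\pi=\mu(G_\pi(X))$.
For $t<T$, we also define the following.
\begin{itemize}
\item $H_\pi(X)$ is the set of those $y\in G_\pi(X)$ whose access in round $t+1$ of $\cE(X+y)$ is covered, and $h_\pi=\mu(H_\pi(X))$.
\item $w_\pi(c)$ is the measure of those $y\in G_\pi(X)$ that make their first open access to the cell $c$ in round $t+1$, and $q_\pi=\bigl(\sum_c w_\pi(c)^2\bigr)^{1/2}$.
\end{itemize}
Finally, define $r_\pi$ to be $0$ for the empty string, and let
\[
r_{\pi1}=r_\pi,\qquad r_{\pi0}=r_\pi+q_\pi .
\]
All these numbers depend on~$X$, which we display only when needed.

Let $v_\pi(c)$ be the measure of those $y\in G_\pi(X)$ that have $c$ as a private cell.
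By considering the first open access to~$c$, we see that $v_\pi\le\sum_\sigma w_\sigma$, where $\sigma$ ranges over the strings such that $\sigma0$ is a prefix of~$\pi$.
Hence $\|v_\pi\|_2\le r_\pi$, and so
\begin{equation}
\label{eqn:pairs}
\mu^2\{(y,z)\in G_\pi(X)^2: y\text{ and }z\text{ have a private cell in common}\}\le\sum_c v_\pi(c)^2\le r_\pi^2 .
\end{equation}

\begin{lemma}
\label{lem:one-round}
For every set $X$ of $n$ seeds and every $\pi$ of length $t<T$,
\[
g_{\pi1}\ge h_\pi-\sqrt{nT}\,r_{\pi1}
\qquad\text{and}\qquad
g_{\pi0}\ge g_\pi-h_\pi-\sqrt{nT}\,r_{\pi0}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of cells accessed in the first $t+1$ rounds of $\cE(X)$, so that $|Z|\le nT$.
For $y\in G_\pi(X)$, the members of $X$ make the same accesses in these rounds of $\cE(X+y)$, by Lemma~\ref{lem:hidden}(a).
Thus $y$ is hidden for $t+1$ rounds unless it makes an open access to a cell in~$Z$ by round $t+1$.
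Within $H_\pi(X)$, the exceptions have measure at most $\sum_{c\in Z}v_\pi(c)$.
Within $G_\pi(X)\setminus H_\pi(X)$, they have measure at most $\sum_{c\in Z}(v_\pi(c)+w_\pi(c))$.
The Cauchy--Schwarz inequality bounds these sums by $\sqrt{nT}\,r_\pi$ and $\sqrt{nT}(r_\pi+q_\pi)$.
\end{proof}

From now on, probabilities refer to a set $X$ of $n$ independent seeds.
We compare its execution with executions on $n+2$ processors.
The algorithm does not have to be correct in the latter.

\begin{lemma}
\label{lem:counting}
Let a measurable set $F(X)$ of ordered pairs of seeds be assigned to each set $X$ of $n$ seeds.
Suppose that every set $Y$ of $n+2$ seeds contains at most $b$ ordered pairs $(y,z)$ of distinct seeds with $(y,z)\in F(Y-y-z)$.
Then $\mathbb{E}[\mu^2(F(X))]\le b/n^2$.
\end{lemma}

\begin{proof}
If $Y$ consists of $n+2$ independent seeds, then the expected number of such pairs equals $(n+2)(n+1)\,\mathbb{E}[\mu^2(F(X))]$, by symmetry.
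\end{proof}

The next lemma is the central step.
It says that if an added processor is unlikely to be covered, then two added processors are unlikely to meet.

\begin{lemma}
\label{lem:meeting}
Let $\pi$ have length $t<T$, and let $0<\eta\le1$ satisfy $\eta^8n\ge T$.
Then
\[
\Pr\bigl(h_\pi\le\eta^4\ \text{ and }\ q_\pi>r_\pi+5\eta/\sqrt n\,\bigr)\le2\eta .
\]
\end{lemma}

\begin{proof}
For any finite set of seeds $X$, put
\[
W(X)=\{x\in X: x\in H_\pi(X-x)\}.
\]
These are the processors of $\cE(X)$ that are hidden for $t$ rounds with pattern $\pi$ and whose next access is covered.
Let $\gamma=\eta^4$ and $b=4\eta^3n$, so that $b\ge b\gamma\ge4T$.
We bound two probabilities, each by~$\eta$.

\medskip
\emph{Step 1: $\Pr(h_\pi\le\gamma$ and $|W(X)|\ge b)\le\eta$.}

Fix $X$ and a seed $y\notin H_\pi(X)$.
We claim that $y\in H_\pi(X-x)$ holds for at most $t$ processors $x\in W(X)$.

Consider such an~$x$.
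Both $x$ and $y$ belong to $G_\pi(X-x)$.
If their private cells were disjoint, then Lemma~\ref{lem:hidden}(b) would give $y\in G_\pi(X)$.
The access of $y$ in round $t+1$ would stay covered, and we would have $y\in H_\pi(X)$.
So there is a first round $s(x)\le t$ of $\cE(X-x+y)$ in which $y$ accesses a cell that is private to $x$ in $\cE(X)$.

Suppose that $s(x)=s(x')=s$ for two such processors $x\ne x'$, and compare $\cE(X-x+y)$ with $\cE(X-x'+y)$.
In the first $t$ rounds of either execution, the participating members of $X$ make the same accesses as in $\cE(X)$, by two applications of Lemma~\ref{lem:hidden}(a).
We check by induction that $y$ obtains the same results in both executions before round~$s$.
Equal earlier results make it access the same cell, and this cell is private to neither $x$ nor~$x'$.
All accesses of $x$ and $x'$ to this cell in the first $t$ rounds of $\cE(X)$ are then covered, and are owned by members of $X-x-x'$.
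So they have no effect on the result that $y$ obtains.
It follows that $y$ accesses the same cell in round $s$ of both executions.
That cell is private to both $x$ and $x'$ in $\cE(X)$, which is impossible.
Thus the rounds $s(x)$ are distinct, and the claim follows.

Integrating over $y$ gives
\[
\sum_{x\in W(X)}\mu\bigl(H_\pi(X-x)\setminus H_\pi(X)\bigr)\le T .
\]
At most $T/\gamma\le b/4$ of these terms exceed~$\gamma$.
So if $h_\pi(X)\le\gamma$ and $|W(X)|\ge b$, then at least $b/2$ seeds $x\in X$ satisfy both $x\in H_\pi(X-x)$ and $h_\pi(X-x)\le2\gamma$.
Each seed is independent of the other $n-1$, so it satisfies both conditions with probability at most~$2\gamma$.
Markov's inequality gives the bound $2\gamma n/(b/2)=\eta$.

\medskip
\emph{Step 2: $\Pr(|W(X)|<b$ and $q_\pi>r_\pi+5\eta/\sqrt n\,)\le\eta$.}

Call this event $B$.
For $X\in B$, let $F(X)$ consist of the pairs $(y,z)$ such that $y$ and $z$ are counted in $w_\pi(c)$ for the same cell~$c$, and their private cells after $t$ rounds are disjoint.
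For $X\notin B$, let $F(X)$ be empty.
By~\eqref{eqn:pairs}, we have $\mu^2(F(X))\ge q_\pi^2-r_\pi^2\ge25\eta^2/n$ for $X\in B$.

Let $(y,z)\in F(X)$ and $Y=X+y+z$.
By Lemma~\ref{lem:hidden}(b), both $y$ and $z$ are hidden for $t$ rounds in $\cE(Y)$ with pattern~$\pi$, and both access $c$ in round $t+1$.
Suppose that the access of $z$ precedes that of~$y$; the other case is symmetric.
We show that $z$ owns the access of~$y$.
If $y$ writes, then $z$ writes too and has the higher priority.
It also beats every writer in~$X$, since its write is open in $\cE(X+z)$.
If $y$ reads, then this read is the first access to $c$ in $\cE(X+y)$, since it is the first open access of $y$ to~$c$.
So the first access to $c$ in $\cE(Y)$ is made by~$z$.

Thus one member of the pair is in $W(Y)$, and it determines the other as the owner of its access.
Consequently, $Y$ contains at most $2|W(Y)|$ ordered pairs of the kind counted in Lemma~\ref{lem:counting}.

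It remains to bound $|W(Y)|$ when $Y=X+y+z$ is as above.
A processor in $W(Y)\cap X$ is hidden for $t$ rounds with pattern $\pi$ in $\cE(X)$ as well.
If it is not in $W(X)$, then its access in round $t+1$ is open in $\cE(X)$ and covered in $\cE(Y)$.
This can happen only at one of the at most $2T$ cells accessed by $y$ and~$z$, and to at most two processors per cell.
Hence $|W(Y)|\le b+4T+2\le5b/2$.
Lemma~\ref{lem:counting} yields $\Pr(B)\cdot25\eta^2/n\le5b/n^2=20\eta^3/n$, so $\Pr(B)\le\eta$.
\end{proof}

On the other hand, a successful algorithm has to make hidden processors meet, because otherwise they may take the same name.

\begin{lemma}
\label{lem:names}
If $\pi$ has length $T$, then
\[
\Pr\bigl(\cE(X)\text{ succeeds and } g_\pi>\sqrt N\,(r_\pi+n^{-7/8})\bigr)\le6n^{-1/4}.
\]
\end{lemma}

\begin{proof}
For $X$ in this event, let $F(X)$ consist of the pairs $(y,z)\in G_\pi(X)^2$ with disjoint private cells such that the name of $y$ in $\cE(X+y)$ equals that of $z$ in $\cE(X+z)$.
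For other~$X$, let $F(X)$ be empty.
The pairs with equal names have measure at least $g_\pi^2/N$, by the Cauchy--Schwarz inequality.
So in this event $\mu^2(F(X))\ge g_\pi^2/N-r_\pi^2\ge n^{-7/4}$, by~\eqref{eqn:pairs}.

Let $(y,z)\in F(X)$.
In $\cE(X+y+z)$, the members of $X$ have distinct names and $y$ and $z$ have the same name, by Lemma~\ref{lem:hidden}(b).
So exactly one name is repeated, and at most three processors hold it.
Lemma~\ref{lem:counting} therefore applies with $b=6$ and gives the bound.
\end{proof}

\paragraph{Scales of probability.}

Both lower bounds use the following parameters.
Given $K\ge2$, let
\[
\lambda=\frac{\lg n}{\lg K},\qquad
I=\Bigl\lfloor\frac14\lg\lambda\Bigr\rfloor,\qquad
\delta_0=K^{-\lambda^{1/4}/4},\qquad
\delta_{i+1}=\delta_i^8 .
\]
We have $8^I\le\lambda^{3/4}$ and $K^\lambda=n$.
There is an absolute constant $\lambda_0\ge16$ such that $\lambda\ge\lambda_0$ implies
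\begin{equation}
\label{eqn:scales}
\delta_I\ge n^{-1/4}
\qquad\text{and}\qquad
12\lambda K\delta_0\le1 .
\end{equation}
Suppose that $T\le I$, so that $8^T\le\lambda$ and $T\le\sqrt n$.
For $i<I$, the number $\eta=\delta_i^2$ satisfies $\eta\ge n^{-1/4}$ and $\eta^8n=\delta_{i+1}^2n\ge\sqrt n$.
By Lemma~\ref{lem:meeting}, for each $i<I$ and each $\pi$ shorter than~$T$, the implication
\begin{equation}
\label{eqn:implication}
h_\pi\le\delta_{i+1}\quad\Longrightarrow\quad q_\pi\le r_\pi+5\delta_i^2/\sqrt n
\end{equation}
fails with probability at most $2\delta_0^2$.

\begin{theorem}
\label{thm:lower-names}
Let $N\ge n$ and $\lambda=\lambda(N)\ge\lambda_0$.
An $N$-naming algorithm for an anonymous Arbitrary PRAM with unbounded memory succeeds within $T\le\lg\lg\lambda-2$ rounds with probability at most $2^{-\lambda^{1/4}/4}$, when conflicts are resolved by random priorities.
\end{theorem}

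\begin{proof}
Take $K=2N/n$.
The assumption gives $2^T\le I$.
Call $X$ \emph{exceptional} if \eqref{eqn:implication} fails for some $i<I$ and some~$\pi$, or if the event in Lemma~\ref{lem:names} occurs for some~$\pi$.
This has probability at most
\[
2^T(2I\delta_0^2+6n^{-1/4})\le8I^2\delta_0^2\le\delta_0\le2^{-\lambda^{1/4}/4}.
\]
Suppose that $X$ is not exceptional and that $\cE(X)$ succeeds.

There are $2^T-1<I$ numbers $h_\pi$, so for some $i<I$ the interval $(\delta_{i+1},\delta_i]$ contains none of them.
Write $\delta=\delta_i$.
We build a string of length $T$, starting from the empty one.
If the current string $\pi$ has $h_\pi>\delta$ then we append~$1$.
Otherwise $h_\pi\le\delta^8$, and we append~$0$.

Appending $1$ does not change~$r_\pi$.
When we append~$0$, we have $r_{\pi0}\le2r_\pi+5\delta^2/\sqrt n$ by~\eqref{eqn:implication}.
So every string that we construct satisfies
\[
r_\pi\le5\cdot2^T\delta^2/\sqrt n .
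\]
Put $\xi=6\cdot2^T\sqrt T\,\delta^2$.
Lemma~\ref{lem:one-round} gives $g_{\pi1}\ge\delta-\xi$ when we append~$1$, and $g_{\pi0}\ge g_\pi-\xi$ when we append~$0$.
The empty string has $g_\pi=1$, so the final string satisfies
\[
g_\pi\ge\delta-T\xi\ge\delta-6\cdot8^T\delta^2\ge\delta/2,
\]
by~\eqref{eqn:scales}.
But the execution succeeds and $X$ is not exceptional, so also
\[
g_\pi\le\sqrt N\,(r_\pi+n^{-7/8})\le\sqrt K\,(5\cdot2^T\delta^2+n^{-3/8})\le6\cdot2^T\sqrt K\,\delta^2<\delta/2 .
\]
This is a contradiction.
\end{proof}

With bounded memory, it is enough to follow the processors that are always covered.

\begin{theorem}
\label{thm:lower-memory}
Let $n\le N\le C$ and $\lambda=\lambda(C)\ge\lambda_0$.
An $N$-naming algorithm for an anonymous Arbitrary PRAM with $C$ cells succeeds within $T\le\frac14\lg\lambda$ rounds with probability at most $2^{-\lambda^{1/4}/4}$, when conflicts are resolved by random priorities.
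\end{theorem}

\begin{proof}
Take $K=2C/n$, so that $T\le I$.
We use only the strings $\pi=1^t$, which have $r_\pi=0$.
Call $X$ exceptional if \eqref{eqn:implication} fails for $\pi=1^t$ and $i=t$, for some $t<T$, or if the event in Lemma~\ref{lem:names} occurs for $\pi=1^T$.
This has probability at most $2T\delta_0^2+6n^{-1/4}\le\delta_0$.

Let $X$ not be exceptional.
We show by induction that $g_{1^t}\ge\delta_t$, which is clear for $t=0$.
Let $\pi=1^t$ with $t<T$.
A processor with this pattern has made no open access, so
\[
g_\pi-h_\pi=\sum_c w_\pi(c)\le\sqrt C\,q_\pi .
\]
If $h_\pi\le\delta_{t+1}$, then \eqref{eqn:implication} and~\eqref{eqn:scales} give $g_\pi\le\delta_t^8+5\sqrt K\delta_t^2<\delta_t$, contrary to the inductive assumption.
So $g_{\pi1}\ge h_\pi>\delta_{t+1}$, by Lemma~\ref{lem:one-round}.

Finally, $g_{1^T}\ge n^{-1/4}>\sqrt N\,n^{-7/8}$, because $N\le Kn\le n^{17/16}$.
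As $X$ is not exceptional, its execution does not succeed.
\end{proof}

These theorems also bound the expected time of algorithms that err with probability at most~$1/2$, since such algorithms must run for more than $T$ rounds with constant probability.
Theorem~\ref{thm:lower-names} carries over to two forms of renaming.

\begin{corollary}
\label{cor:renaming}
Let $n$ processors have distinct identifiers from $[1,n^3]$, and let $n\le N=\cO(n)$.
Suppose that they form an Arbitrary PRAM with unbounded memory, or that they are asynchronous and communicate only through any number of one-shot test-and-set objects.
For every algorithm, there are identifiers and a fixed order of resolving conflicts, or a fixed round-robin schedule, for which it assigns distinct names from $[1,N]$ within $\lg\lg\lg n-3$ steps per processor with probability~$o(1)$.
\end{corollary}

\begin{proof}
Let anonymous processors draw identifiers at random and run the algorithm.
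The identifiers are distinct with probability at least $1-1/n$.
In the second model, let a round be one pass through the processors in order of priority.
Represent a test-and-set by a read, which wins exactly when it is open and the processor has not accessed this object before.
Our proof of Theorem~\ref{thm:lower-names} lets processors learn whether their accesses are open, so it applies in both models.
Since $\lg\lg\lambda(N)=\lg\lg\lg n-o(1)$, averaging over distinct identifiers and over priorities gives the claim.
\end{proof}

\section{Monte Carlo for a Known Number of Processors}

We give an algorithm, called \textsc{Search-and-Pack}, that matches the lower bounds when $(1+\varepsilon)n\le N\le C$.
Its pseudocode is in Figure~\ref{alg:main}.
Constants in this section may depend on $\varepsilon$ and~$a$.
We assume $N,C\le n^{3/2}$, because lowering either number to $\lfloor n^{3/2}\rfloor$ does not change $\tau(N,C)$.

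Let $\nu$ be the largest power of two that is at most $(N-n)/6$, so that $\nu=\Theta(N)$.
We reserve disjoint segments of names: $S_0$ of size $n+\nu$, and $S_1,\ldots,S_5$ of size $\nu$ each.
Let $K=2N/n$, let $A$ be the least power of four that is at least $KL^{20}$, and put
\[
m=\nu/A,\qquad A_j=A^{2^j},\qquad J=\max\{j\ge0: mA_j\le C\}.
\]
Then $m$ is a power of two, $m\le n/L^{20}$, and $m=\Omega(n/L^{20})$.
It follows that $A_J\le C/m\le m$.
From $K^{2^J}\le A_J\le n^{3/2}$ we also get
\begin{equation}
\label{eqn:levels}
2^J\le\tfrac32\lambda(N).
\end{equation}

\begin{figure}[t]
\hrule\smallskip
\textbf{Algorithm} \textsc{Search-and-Pack}
\smallskip\hrule
\begin{enumerate}
\item Perform a constant number of throws into $S_0$, claiming a selected cell only after reading $0$ in it.
\item Perform a cascade in $S_1$, of the least length $i$ such that $K^{2^i}\ge A$.
\item Draw a path, and set $\texttt{low}\gets-1$ and $\texttt{high}\gets J+1$.\\
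\texttt{while} $\texttt{high}-\texttt{low}>1$ \texttt{do}\\
\hspace*{2em}$j\gets\lfloor(\texttt{low}+\texttt{high})/2\rfloor$\\
\hspace*{2em}claim the node of the path at level $j$\\
\hspace*{2em}\texttt{if} the claim wins \texttt{then} $\texttt{high}\gets j$ \texttt{else} $\texttt{low}\gets j$\\
$\texttt{class}\gets\texttt{high}$
\item If $\texttt{class}=0$ then take the name in $S_2$ indexed by the node at level~$0$.\\
Execute \textsc{Pack}, which gives names in $S_3$ to the classes $1,\ldots,J$.
\item Perform a cascade in $S_4$, of the least length $i$ such that $(2\sqrt{C/n}\,)^{2^i}\ge\nu$.
\item Perform $d=\lceil2a\rceil+2$ throws into fresh parts of $S_5$, each of size $\lfloor\nu/d\rfloor$.
\end{enumerate}
\hrule
\caption{\label{alg:main}
The code of one processor.
A named processor takes part only in \textsc{Pack}.
Each step has a fixed duration, and a processor that completes it early pauses.}
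\end{figure}

The first two steps reduce the number of unnamed processors to~$m$.
Each of the remaining ones draws a \emph{path}, which is a string of $\lg(mA_J)$ random bits.
For $0\le j\le J$, its \emph{node at level~$j$} is the prefix of length $\lg(mA_j)$, and its \emph{$j$-block} is the prefix of length $\lg(m/A_j)$.
So nodes become finer as $j$ grows, while blocks become coarser.
Every node has its own memory cell.

The binary search in Step~3 assigns a \emph{class} in $\{0,\ldots,J+1\}$ to each participant, after at most $\lceil\lg(J+2)\rceil$ claims.
We do not need the outcomes of claims to be monotone in the level.
We use only that a processor of class $j\le J$ has won at level~$j$, and that a processor of class $j\ge1$ has lost at level $j-1$.
Each level is tested at exactly one position of the binary search tree, so all claims at that level are simultaneous.
Hence \emph{the processors of a class $j\le J$ have distinct nodes at level~$j$}.
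There are $mA_0=\nu$ nodes at level~$0$, so class~$0$ receives distinct names in~$S_2$.

\paragraph{Balls into bins.}

The next lemma shows that the losers are spread thinly over the blocks.

\begin{lemma}
\label{lem:blocks}
Let at most $m$ processors participate in Step~3.
With overwhelming probability, for every $j\le J$, each $j$-block contains at most $L$ processors that lose at level~$j$, however the conflicts are resolved.
\end{lemma}

\begin{proof}
Fix $j$ and a $j$-block.
A path falls in this block with probability $A_j/m$.
So more than $2A_j$ paths fall in it with probability at most $e^{-A_j/3}$, where $A_j\ge L^{20}$.

Reveal the paths one at a time.
Call a path a \emph{repetition} if at most $2A_j$ earlier paths are in the block and it shares its node at level $j$ with one of them.
This has conditional probability at most $2A_j/(mA_j)=2/m$.
So there are $L$ or more repetitions with probability at most $\binom mL(2/m)^L\le2^L/L!=n^{-\omega(1)}$.

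If neither bad event occurs, then the number of paths in the block exceeds the number of their distinct nodes at level $j$ by less than~$L$.
This difference bounds the number of losers, because a node with a loser also has a winner.
The union bound over at most $(J+1)m$ blocks completes the proof.
\end{proof}

\paragraph{Packing.}

Consider a processor of class $j+1$, where $0\le j<J$.
Its node at level $j+1$ consists of its $j$-block followed by $3\lg A_j$ bits.
We read these bits as six \emph{digits} in base $\sqrt{A_j}$.
Procedure \textsc{Pack}, given in Figure~\ref{alg:pack}, finds for each block a small modulus that keeps all its digits distinct.

Let $P=18L^3$.
A \emph{job} is a tuple $(j,b,u,v,p)$ in which $0\le j<J$, $b$ is a $j$-block, $u$ and $v$ are digits in base $\sqrt{A_j}$, and $p\in[1,P]$.
There are $JmP$ jobs.
They are selected at random, and it does no harm if several processors select the same one.
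If $J=0$ then there is nothing to pack.

\begin{figure}[t]
\hrule\smallskip
\textbf{Procedure} \textsc{Pack}
\smallskip\hrule
\begin{enumerate}
\item A processor of class $j+1\le J$ with $j$-block $b$ sets $\texttt{Mark}[j,b,u]\gets1$ for each of its six digits~$u$.
\item Every processor, named or not, selects a uniformly random job $(j,b,u,v,p)$.
\item If $u\ne v$, $u\equiv v\pmod p$, and $\texttt{Mark}[j,b,u]=\texttt{Mark}[j,b,v]=1$, then it sets $\texttt{Bad}[j,b,p]\gets1$.
\item If $\texttt{Bad}[j,b,p]=0$, then it sets $\texttt{Modulus}[j,b]\gets p$.
\item A processor of class $j+1\le J$ with $j$-block $b$ and digits $u_1,\ldots,u_6$ reads $p\gets\texttt{Modulus}[j,b]$.
It takes the name in $S_3$ indexed by $(j,b,u_1\bmod p,\ldots,u_6\bmod p)$.
\end{enumerate}
\hrule
\caption{\label{alg:pack}
Packing the classes $1,\ldots,J$ simultaneously.
The arrays \texttt{Mark}, \texttt{Bad} and \texttt{Modulus} are shared.}
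\end{figure}

\begin{lemma}
\label{lem:pack}
Suppose that the conclusion of Lemma~\ref{lem:blocks} holds and that the machine has at least $n/L$ processors.
Then \textsc{Pack} takes $\cO(1)$ rounds, uses $\cO(n)$ cells, and with overwhelming probability assigns distinct names in $S_3$ to the processors of classes $1,\ldots,J$.
\end{lemma}

\begin{proof}
We have $JmP\le n/L^3$, and each array has at most this many entries.
A given job is selected by nobody with probability at most $e^{-L^2}$, so with overwhelming probability all jobs are selected.
Then $\texttt{Bad}[j,b,p]=0$ holds exactly when the digits marked for $(j,b)$ are distinct modulo~$p$.

We check that such a $p\le P$ exists.
The processors of class $j+1$ have lost at level~$j$, so at most $6L$ digits are marked for $(j,b)$.
They form fewer than $18L^2$ pairs, and each difference is smaller than $n\le2^L$.
So the product of the positive differences is smaller than~$2^P$.
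If every $p\le P$ divided some difference, then $\operatorname{lcm}(1,\ldots,P)$ would divide this product.
That is impossible, because $\operatorname{lcm}(1,\ldots,P)\ge2^P$ for all $P\ge7$; see Nair~\cite{Nair}.

Thus some modulus is written to $\texttt{Modulus}[j,b]$, and every modulus offered there separates the marked digits.
Two processors of class $j+1$ in block $b$ have distinct nodes at level $j+1$.
They differ in some digit, and therefore in its residue.
Finally, the number of possible indices is at most
\[
\sum_{j<J}\frac{m}{A_j}P^6\le\frac{2mP^6}{A}\le m\le\nu,
\]
since $A\ge L^{20}$.
So the indices, listed lexicographically, fit in~$S_3$.
\end{proof}

We state the performance of the algorithm in a form that tolerates an overestimate of the number of processors.

\begin{theorem}
\label{thm:upper}
Let $\varepsilon,a>0$ be constants, and let $(1+\varepsilon)n\le N\le C$.
Algorithm \textsc{Search-and-Pack} takes $\cO(\tau(N,C))$ rounds on an Arbitrary PRAM and uses $\cO(C)$ cells of $\cO(\log n)$ bits.
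When executed by at least $n/L$ and at most $n$ anonymous processors, it assigns distinct names from $[1,N]$ with probability at least $1-n^{-a}$, for sufficiently large~$n$.
\end{theorem}

\begin{proof}
Consider a throw in Step~1, and reveal the selections one at a time.
At most $n$ names are already taken or selected, so a selection hits one of them with conditional probability at most $n/(n+\nu)\le1-\Omega(1)$.
Each other selection produces one new named processor.
While $\Omega(n)$ processors are unnamed, a throw therefore reduces their number by a constant factor with probability $1-e^{-\Omega(n)}$, by Hoeffding's inequality.
Since $\nu/(8K)=\Omega(n)$, a constant number of throws leaves at most $\nu/(8K)$ unnamed processors.

By Lemma~\ref{lem:cascade}, Step~2 leaves at most $\nu/A=m$ of them.
Its time is $\cO(\lg^+(\lg L/\lg K))$, which is constant when $K\ge L$.
When $K<L$, we have $\lg\lambda(N)\ge\frac12\lg L$, so this time is $\cO(\lg^+\lg^+\lambda(N))$ in both cases.
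The same bound holds for Step~3, by~\eqref{eqn:levels}.

By Lemmas~\ref{lem:blocks} and~\ref{lem:pack}, Step~4 takes constant time and names everybody outside class $J+1$.
That class consists of losers at level~$J$, so it has at most $Lm/A_J$ members.
The maximality of $J$ gives $A_J>\sqrt{C/m}\ge L^{10}\sqrt{C/n}$.
Hence $Lm/A_J\le\nu/(8D)$ for $D=2\sqrt{C/n}$.
By Lemma~\ref{lem:cascade}, Step~5 leaves at most $L^2$ processors unnamed.
It takes time $\cO(\lg^+\lambda(C))$, because $\lg\nu/\lg D\le3\lambda(C)$.

All of the above holds with overwhelming probability.
Each throw in Step~6 then has a loser with conditional probability $\cO(L^4/n)\le n^{-1/2}$.
So somebody stays unnamed with probability at most $n^{-d/2}\le n^{-a-1}$.
Together with the probability of equal labels, the error is at most $2n^{-a-1}+n^{-\omega(1)}\le n^{-a}$.

The algorithm uses at most $N$ cells for names, $\sum_{j\le J}mA_j\le2C$ cells for nodes, and $\cO(n)$ cells for packing.
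Each cell stores a label, a modulus or a bit.
\end{proof}

Multiplying $C$ by a constant changes $\tau(N,C)$ by at most a constant factor.
So Theorems~\ref{thm:lower-names}, \ref{thm:lower-memory} and~\ref{thm:upper} combine as follows.

\begin{corollary}
\label{cor:optimum}
Let $\varepsilon,a>0$ be constants, let $n$ be known, and let $(1+\varepsilon)n\le N\le C$.
On an anonymous Arbitrary PRAM whose number of cells is a sufficiently large constant multiple of~$C$, the optimum time of $N$-naming is $\Theta(\tau(N,C))$, for every permitted probability of error between $n^{-a}$ and~$1/2$.
In particular, it is $\Theta(\log\log\log n)$ when $N=\cO(n)$ and the memory is unbounded.
\end{corollary}

\section{Monte Carlo for an Unknown Number of Processors}

Now let the memory be unbounded, and suppose that the code may not refer to~$n$.
Procedure \textsc{Find-Scale}, given in Figure~\ref{alg:scale}, estimates $n$ within a constant factor in constant time.
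For each $k\ge1$, it has a cyclic array of $2^k$ cells, called \emph{ring~$k$}.
A ring is \emph{full} if all its cells get marked.
A ring that is neither empty nor full has a marked cell followed by an unmarked one.
So ring $k$ is full exactly when $\texttt{Used}[k]=1$ and $\texttt{Gap}[k]=0$ after the second step.

\begin{figure}[t]
\hrule\smallskip
\textbf{Procedure} \textsc{Find-Scale}
\smallskip\hrule
\begin{enumerate}
\item Select $k\ge1$ with probability $k2^{-k-1}$.
Mark a uniformly random cell of ring~$k$, and set $\texttt{Used}[k]\gets1$.
\item If the next cell of the ring is unmarked, then set $\texttt{Gap}[k]\gets1$.
\item If ring $k$ is full and ring $k+1$ is not, then set $\texttt{Scale}\gets k$.
\item Return $\hat n=\beta\cdot4^{\texttt{Scale}+1}$.
\end{enumerate}
\hrule
\caption{\label{alg:scale}
The code of one processor, where $\beta=\lceil8(a+2)\rceil$.
The rings and the variables \texttt{Used}, \texttt{Gap} and \texttt{Scale} are shared.}
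\end{figure}

\begin{lemma}
\label{lem:scale}
Procedure \textsc{Find-Scale} takes $\cO(1)$ rounds and returns the same $\hat n$ to all processors.
With probability $1-\cO(n^{-a-1})$, we have $n<\hat n<16\beta n$.
\end{lemma}

\begin{proof}
The first sentence follows from the code.
Put $\rho_k=n/4^k$.
A processor marks a given cell of ring $k$ with probability $k4^{-k}/2$.
So the probability that this cell stays unmarked lies between $e^{-k\rho_k}$ and $e^{-k\rho_k/2}$.

Suppose that $\rho_k\ge\beta$.
Then ring $k$ fails to be full with probability at most $2^ke^{-k\rho_k/2}\le e^{-k\rho_k/4}$.
The product $k\rho_k$ decreases with~$k$, and the largest $k$ with $\rho_k\ge\beta$ is at least $\frac12\ln n$.
So this probability is at most $n^{-\beta/8}\le n^{-a-2}$.
There are at most $\lg n$ such rings.

Suppose that $\rho_k\le1/4$, so that $2^k\ge2\sqrt n$.
If balls are placed independently, then the probability that all bins in a set are occupied is at most the product of their individual probabilities of being occupied~\cite{DR}.
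So ring $k$ is full with probability at most
\[
(1-e^{-k/4})^{2^k}\le\exp(-2^{k/2})\le\exp(-n^{1/4}).
\]
Only the rings with $k\le\lg n$ can be full.

Thus, with probability $1-\cO(n^{-a-1})$, every ring with $\rho_k\ge\beta$ is full and no ring with $\rho_k\le1/4$ is full.
The processors of the last full ring then write to \texttt{Scale}.
Every value $k$ offered there satisfies $\rho_k>1/4$ and $\rho_{k+1}<\beta$, which are the required inequalities.
\end{proof}

\begin{theorem}
\label{thm:unknown}
For each $a>0$ there are a constant $c$ and an algorithm for an anonymous Arbitrary PRAM with unbounded memory, whose code does not refer to~$n$, with the following property.
For sufficiently large~$n$, it assigns distinct names from $[1,cn]$ within $c\lg\lg\lg n$ rounds with probability at least $1-n^{-a}$.
\end{theorem}

\begin{proof}
Run \textsc{Find-Scale}.
Then run \textsc{Search-and-Pack} in separate memory, with $\hat n$ in place of~$n$, with $N=2\hat n$ and $C=\infty$, and with $a+1$ in place of~$a$.
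If $n<\hat n<16\beta n$, then the number of processors is in the range allowed by Theorem~\ref{thm:upper}.
The names are then smaller than $32\beta n$, and the time is $\cO(\log\log\log n)$.
The total probability of failure is $\cO(n^{-a-1})$.
\end{proof}

This time is asymptotically optimal by Theorem~\ref{thm:lower-names}, which holds even when $n$ is known.

\section{Conclusion}

We determined, up to a constant factor, the time of Monte Carlo naming on an anonymous Arbitrary PRAM when a constant fraction of the names is spare and the memory is at least a suitable constant multiple of the name space.
For a linear name space and unbounded memory, the bounds are $\lg\lg\lg n-\cO(1)$ and $4\lg\lg\lg n+\cO(1)$ rounds, as Steps~2 and~3 of the algorithm each make $\lg\lg\lg n+\cO(1)$ claims.
The leading constant remains open.

The algorithm depends on every write conflict producing a single winner, so it does not run on a Common PRAM.
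The lower bounds hold there too, but we do not know whether they are tight.
We have also not determined the optimum time for Las Vegas algorithms with spare names, or for a number of spare names that is positive but~$o(n)$.

\begin{thebibliography}{99}

\bibitem{AAGW}
D.~Alistarh, J.~Aspnes, G.~Giakkoupis, and P.~Woelfel.
Randomized loose renaming in $O(\log\log n)$ time.
In \emph{Proc.\ PODC}, pages 200--209, 2013.

\bibitem{AK}
J.~H. Anderson and Y.-J. Kim.
An improved lower bound for the time complexity of mutual exclusion.
\emph{Distributed Computing}, 15, 2002.

\bibitem{BBEFN}
P.~Berenbrink, A.~Brinkmann, R.~Els\"asser, T.~Friedetzky, and L.~Nagel.
Randomized renaming in shared memory systems.
In \emph{Proc.\ IPDPS}, 2015.

\bibitem{Bhatt}
P.~C.~P. Bhatt, K.~Diks, T.~Hagerup, V.~C. Prasad, T.~Radzik, and S.~Saxena.
Improved deterministic parallel integer sorting.
\emph{Information and Computation}, 94, 1991.

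\bibitem{CDT}
B.~S. Chlebus, G.~De~Marco, and M.~Talo.
Anonymous processors with synchronous shared memory.
arXiv:1507.02272, 2015.

\bibitem{CDT2}
B.~S. Chlebus, G.~De~Marco, and M.~Talo.
Anonymous processors with synchronous shared memory: Monte Carlo algorithms.
In \emph{Proc.\ OPODIS 2017}, article 15.

\bibitem{DR}
D.~Dubhashi and D.~Ranjan.
Balls and bins: A study in negative dependence.
\emph{Random Structures and Algorithms}, 13, 1998.

\bibitem{ES}
\"O.~E\u{g}ecio\u{g}lu and A.~K. Singh.
Naming symmetric processes using shared variables.
\emph{Distributed Computing}, 8:19--38, 1994.

\bibitem{FKS}
M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi.
Storing a sparse table with $O(1)$ worst case access time.
\emph{Journal of the ACM}, 31, 1984.

\bibitem{GM}
J.~Gil and Y.~Matias.
Fast hashing on a PRAM: Designing by expectation.
In \emph{Proc.\ SODA}, 1991.

\bibitem{GMV}
J.~Gil, Y.~Matias, and U.~Vishkin.
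Towards a theory of nearly constant time parallel algorithms.
In \emph{Proc.\ FOCS}, 1991.

\bibitem{KOP}
S.~Kutten, R.~Ostrovsky, and B.~Patt-Shamir.
The Las-Vegas processor identity problem (how and when to be unique).
\emph{Journal of Algorithms}, 37, 2000.

\bibitem{LP}
R.~J. Lipton and A.~Park.
The processor identity problem.
\emph{Information Processing Letters}, 36, 1990.

\bibitem{Mac}
P.~D. MacKenzie.
Load balancing requires $\Omega(\log^* n)$ expected time.
In \emph{Proc.\ SODA}, 1992.

\bibitem{MV}
Y.~Matias and U.~Vishkin.
Converting high probability into nearly-constant time, with applications to parallel hashing.
In \emph{Proc.\ STOC}, 1991.

\bibitem{Nair}
M.~Nair.
On Chebyshev-type inequalities for primes.
\emph{American Mathematical Monthly}, 89, 1982.

\bibitem{PPTV}
A.~Panconesi, M.~Papatriantafilou, P.~Tsigas, and P.~Vit\'anyi.
Randomized naming using wait-free shared variables.
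\emph{Distributed Computing}, 11, 1998.

\bibitem{Ragde}
P.~Ragde.
The parallel simplicity of compaction and chaining.
\emph{Journal of Algorithms}, 14, 1993.

\bibitem{Willard}
D.~E. Willard.
Log-logarithmic worst-case range queries are possible in space $\Theta(N)$.
\emph{Information Processing Letters}, 17, 1983.

\end{thebibliography}

\end{document}
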